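# How Much Can Cuts Shrink the Enumeration Tree for the Maximum Common Induced Subgraph of Two Random Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study branch-and-cut for the Maximum Common Induced Subgraph Problem (**MCIS**) on two independent random graphs of density $1/2$ with $m$ and $n$ vertices, where $n^c\le m\le n$ for a fixed $c>0$. Let $L=\log_2(mn)$ and $1\le r\le 2L$. Suppose that the algorithm branches on variables and may use, at no cost, every valid integer inequality with right-hand side at most $r$. We prove that, with high probability, its smallest enumeration tree has
$$2^{\,L^2/2-r^2/8+O(L\log L)}$$
nodes, and that its dual bound at the root is $\min\{m,\;mn2^{-r/2}\}$ up to polylogarithmic factors. Hence cuts with right-hand side $o(\log n)$ do not improve the leading exponent of plain enumeration. For $m=n$, the tree size is the same for every branching scheme that fixes variables. The main tool is a list version of the Chatterjee–Diaconis estimate for the optimum.

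**Keywords** Maximum Common Induced Subgraph · Polyhedral Combinatorics · Branch-and-Cut · Random Graphs · Lower Bounds

## 1 Introduction

Comparing two structures, such as molecules or images, often amounts to finding the largest part they share. For graphs this is the **MCIS**:

> **Input:** graphs $G$ and $H$.
>
> **Goal:** an isomorphism between an induced subgraph of $G$ and one of $H$ that maps as many vertices as possible.

Piva and de Souza (2012) found several families of facets of the **MCIS** polytope, all with right-hand side one, and tested them on Erdős–Rényi graphs. Their branch-and-cut (**B&C**) codes lost to their branch-and-bound code, which in turn lost to a combinatorial clique algorithm. They proposed looking for further inequalities. This raises a question: *how complicated must the inequalities be to shrink the enumeration tree on random instances, and by how much do they shrink it?*

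The optimum of these instances is well understood. Chatterjee and Diaconis (2023) showed that it is $(4+o(1))\log_2 n$ for two graphs with $n$ vertices and density $1/2$, with two-point concentration. Surya et al (2023) treated all constant densities. Gamarnik et al (2026) proved that online algorithms reach only half of this value. None of these works concerns proofs of optimality.

The closest work on enumeration trees deals with a single random graph on $N$ vertices. For density $1/2$, Pittel (1982) placed the cost of a class of stable set algorithms of Chvátal (1977) between $N^{(1/4-\varepsilon)\log_2N}$ and $N^{(1/2+\varepsilon)\log_2N}$. Banderier et al (2014) found the expected cost of exhaustive search. Beyersdorff et al (2013) and Atserias et al (2021) proved $N^{\Omega(k)}$ lower bounds for $k$-clique in tree-like and regular resolution, respectively. These results do not quantify the effect of cuts with growing right-hand side. They also assume independent edges, whereas the association graph of an **MCIS** instance has order $m^2n^2$ vertex pairs governed by only $O(n^2)$ random bits.

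In this work we answer the question for density $1/2$ and $n^c\le m\le n$. Put $L=\log_2(mn)$, and allow all valid integer inequalities with right-hand side at most $r$, where $1\le r\le 2L$. The following hold with high probability.

- With branching on variables, the smallest tree has $2^{L^2/2-r^2/8+O(L\log L)}$ nodes (Propositions 9 and 10). The instance has at most $2^{L^2/2+O(L)}$ feasible solutions. So the leading exponent improves on listing all of them only when $r$ is of order $\log n$.
- The root bound stays within a polylogarithmic factor of the trivial bound $m$ until $r=2\log_2n$. From there on it is $mn2^{-r/2}$, up to such a factor (Proposition 7).
- Applying $o(L^2)$ rounds of Chvátal–Gomory cuts at every node changes the exponent of the tree size by only $o(L^2)$ (Proposition 11).
- For $m=n$, no other way of branching by fixing variables does better (Proposition 13).

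The main tool is Proposition 5. It says that *every* set $S$ of variables that is not concentrated on a few vertices supports a feasible solution of size $2\log_2|S|-O(\log L)$, even if $S$ is chosen after seeing the graphs. All results are asymptotic, count nodes rather than separation time, and do not cover branching on general disjunctions.

Sections 2 and 3 fix the notation and the model. Section 4 studies the supports of the inequalities and the root bound. Section 5 deals with the size of the tree, and Section 6 concludes.

## 2 Basic definitions

*Graph Theory.* Let $|V(G)|=m$ and $|V(H)|=n$. The elements of $\Omega=V(G)\times V(H)$ are *cells*. A *row* is the set of cells with a given first coordinate, a *column* is the set with a given second coordinate, and a *line* is a row or a column. We identify lines with vertices.

Cells $(i,j)$ and $(k,l)$ are *compatible* if $i\ne k$, $j\ne l$, and $ik\in E(G)\Leftrightarrow jl\in E(H)$. A *solution* is a set of pairwise compatible cells, that is, a clique of the association graph. We write $\omega(S)$ for the largest size of a solution inside $S\subseteq\Omega$, and $\mathrm{opt}=\omega(\Omega)$.

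Logarithms are to base 2. Throughout,
$$L=\log(mn),\qquad h=L^{30}.$$
A nonempty set $S$ is *$g$-spread* if no line contains more than $|S|/g$ of its cells. To *peel* $S$ at level $g$ is to delete, as long as possible, a line holding more than a fraction $1/g$ of the remaining cells. Since $|S|\le2^L$, at most $gL$ lines are deleted. What remains is empty or $g$-spread.

*Probability.* From now on, each edge of $G$ and of $H$ is present independently with probability $1/2$, and $n^c\le m\le n$ for a fixed $c\in(0,1]$. We assume that $n$ is large, and implicit constants may depend on $c$. An event holds *with high probability* (**whp**) if its probability tends to one. Each **whp** statement holds simultaneously for all objects quantified in it.

We use the bounded differences inequality (McDiarmid, 1989). If $Y$ is a function of $N$ independent bits, and changing one bit changes $Y$ by at most one, then each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $\exp(-2t^2/N)$.

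*Integer Programming.* We write $y(S)=\sum_{v\in S}y_v$, and $\mathbf 1_S$ for the characteristic vector of $S$. The *Chvátal–Gomory closure* of a rational polytope $Q$ consists of the points satisfying $\pi y\le\lfloor\max_{x\in Q}\pi x\rfloor$ for all integer vectors $\pi$. Its $t$-th iterate is $Q^{(t)}$.

## 3 Integer Programming Model and Its Relaxations

The model of Piva and de Souza (2012) maximizes $y(\Omega)$ over binary vectors satisfying
$$y(\ell)\le1\quad\text{for every line }\ell,\tag{1}$$
$$y_{ij}+y_{kj}+y_{il}+y_{kl}\le1\quad\text{if }i\ne k,\ j\ne l\text{ and exactly one of }ik,\ jl\text{ is an edge.}\tag{2}$$
Its feasible points are the characteristic vectors of solutions.

A *node* $\nu=(T,Z)$ fixes the variables in $T$ at one and those in a disjoint set $Z$ at zero. It *contains* the solutions $K$ with $T\subseteq K$ and $K\cap Z=\emptyset$. Suppose that $T$ is a solution. The set $F$ of *free* cells then consists of the cells outside $T\cup Z$ that are compatible with all of $T$.

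The *order* of an inequality $\pi y\le\pi_0$ at $\nu$ is $\omega(\{v\in F:\pi_v>0\})$. A valid integer inequality with right-hand side at most $r$ has order at most $r$, since a solution $K$ in its positive support satisfies $|K|\le\pi(K)\le\pi_0$. The same holds for a locally valid cut once the fixed variables are substituted.

For an integer $r\ge1$, let $Q_r(\nu)$ be the set of $y\ge0$ that equal one on $T$, vanish outside $T\cup F$, and satisfy every inequality of order at most $r$ valid for the solutions contained in $\nu$. The last condition says that, for each $S\subseteq F$ with $\omega(S)\le r$, the restriction of $y$ to $S$ is a convex combination of solutions. So $Q_r(\nu)$ is a rational polytope. Put
$$\beta_r(\nu)=\max\{y(\Omega):y\in Q_r(\nu)\},$$
and $\beta_r(\nu)=-\infty$ if $T$ is not a solution. The node is *fathomed* if $\beta_r(\nu)<\mathrm{opt}+1$. Thus the algorithm is given the optimal value and all these cuts for free.

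A *branching tree* has root $(\emptyset,\emptyset)$. Each internal node $(T,Z)$ has a *1-child* $(T\cup\{v\},Z)$ and a *0-child* $(T,Z\cup\{v\})$, for some unfixed cell $v$. It is an *$r$-tree* if all its leaves are fathomed.

Our lower bounds hold in this generous model. Our upper bounds use only (1), (2) and valid cuts $y(S)\le r'$ with integer $r'\le r$. Both therefore apply to integer inequalities with right-hand side at most $r$.

Let $N_t$ be the number of solutions of size $t$. A given set of $t$ cells, no two on a line, is a solution with probability $2^{-t(t-1)/2}$.

**Proposition 1** *Whp, $\mathrm{opt}\le2L+2$ and $N_t\le2^{L^2/2-(t-L)^2/2+O(L)}$ for all $t$.*

*Proof* We have $\mathbb EN_t\le2^{Lt-t(t-1)/2}/t!$. By Markov's inequality, with probability at least $1-e/L$ we have $N_t\le L\,2^{Lt-t(t-1)/2}$ for all $t$. This bound is below one for $t>2L+2$. For the other values of $t$, complete the square. □

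## 4 Theoretical Study of the Inequalities of Small Order

To limit what an inequality of order $r$ can do, we show that its support is small apart from a few lines. Section 4.1 prepares the proof, Section 4.2 gives it, and Section 4.3 deduces the root bound.

### 4.1 Prescribed Patterns

The first proposition adapts the disjoint-copies argument of Bollobás (1988). The feature we need is that the target pattern may depend on the tuple being tested.

Let $W$ be a graph on $\{1,\dots,k\}$, and let $V_1,\dots,V_k$ be disjoint sets of size $s$. Give an independent fair bit to each pair in $V_p\times V_q$, for $pq\in E(W)$. Fix a *target* $f(x)\in\{0,1\}^{E(W)}$ for every transversal $x\in V_1\times\dots\times V_k$. Call $x$ a *hit* if the bit of $(x_p,x_q)$ equals $f(x)_{pq}$ for all $pq\in E(W)$.

**Proposition 2** *If $W$ has maximum degree $\Delta\le2\log(s/(2k))$, the probability that there is no hit is at most $\exp(-s^2/(4k^6))$.*

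*Proof* We may assume that $W$ has an edge. Let $e(J)$ be the number of edges inside $J\subseteq\{1,\dots,k\}$. Put
$$\mu=s^k2^{-|E(W)|},\qquad\sigma=\sum_{J:\,e(J)\ge1}s^{-|J|}2^{e(J)}.$$
Then $\mu$ is the expected number of hits, and the term $J=\{1,\dots,k\}$ shows that $\mu\sigma\ge1$.

For $|J|=j\ge2$ we have $e(J)\le1+(j-2)(\Delta/2+1)$. This follows from $e(J)\le\binom j2$ when $j\le\Delta+1$, and from $e(J)\le j\Delta/2$ otherwise. Since $2^{\Delta/2+1}\le s/k$,
$$\sigma\le\sum_{j\ge2}\frac{k^j}{j!}\cdot\frac{2}{s^2k^{j-2}}\le\frac{2k^2}{s^2}.$$

Two transversals *overlap* if they use a common bit. If they agree exactly on $J$, together they use $2|E(W)|-e(J)$ bits. So the expected number of unordered overlapping pairs of hits is at most $\mu^2\sigma/2$.

Let $Y$ be the largest size of a family of hits no two of which overlap. Keep each hit independently with probability $1/(\mu\sigma)$, and discard one member of each remaining overlapping pair. This gives
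$$\mathbb EY\ge\frac1\sigma-\frac1{2\sigma}\ge\frac{s^2}{4k^2}.$$
There are at most $k^2s^2/2$ bits, and each affects $Y$ by at most one. The bounded differences inequality gives the claimed bound on $\Pr(Y=0)$. □

**Proposition 3** *Whp, both $G$ and $H$ have the following property. Let $2\le k\le2L$ and $D\ge L^9$, and let $R_1,\dots,R_k$ be disjoint sets of $D$ vertices. Let $W$ be a graph on $\{1,\dots,k\}$ with maximum degree at most $2\log(D/(2k))$. Then every prescription of edges and non-edges on $E(W)$ is realized by some transversal of $R_1,\dots,R_k$.*

*Proof* For given $k$ and $D$, there are at most $2^{LkD}3^{k^2}$ choices of the sets, of $W$ and of the prescription. By Proposition 2, each fails with probability at most $\exp(-DL^3/256)$. The sum over all choices, $k$ and $D$ tends to zero. □

### 4.2 Spread Sets

A *$(k,M,D)$-scheme* consists of disjoint sets $C_1,\dots,C_k$ of $M$ columns each, together with a set $R_j$ of $D$ rows for each of these columns $j$. We require $R_j\cap R_{j'}=\emptyset$ whenever $j$ and $j'$ lie in different sets $C_p$. The cells of the scheme are the $(i,j)$ with $i\in R_j$. We also allow the roles of rows and columns to be exchanged.

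A direct union bound over schemes fails when there are few rows, because $G$ then supplies too few random bits. Instead we split the $\binom k2$ adjacency conditions into two groups. The choice of rows takes care of one group, and the choice of columns takes care of the other.

**Proposition 4** *Whp, every $(k,M,D)$-scheme with $2\le k\le2L$, $M\ge DL^9$ and $k\le2\log(MD)-24\log L$ contains a solution of size $k$.*

*Proof* By symmetry we treat only schemes as first described. Fix a graph $G$ with the property of Proposition 3, and fix a scheme. Put $d=2\log(D/(2k))$ if $D\ge L^9$, and $d=0$ otherwise. In both cases $d\ge2\log D-18\log L$.

Let $W$ join distinct $p$ and $q$ when their cyclic distance modulo $k$ is at most $d/2$. Its degree is at most $d$. The degree of its complement $\overline W$ is at most
$$\max\{0,\,k+1-d\}\le2\log(M/(2k)).$$

**(1) The rows.** Reveal the adjacencies of $H$ between $C_p$ and $C_q$ for $pq\in E(W)$. For each $x\in C_1\times\dots\times C_k$, choose rows $i_p(x)\in R_{x_p}$ such that $(i_p(x),x_p)$ and $(i_q(x),x_q)$ are compatible for all $pq\in E(W)$. Proposition 3 makes this possible when $D\ge L^9$. Otherwise $W$ has no edges, and any choice will do.

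**(2) The columns.** For $pq\in E(\overline W)$, let $f(x)_{pq}$ be the adjacency of $i_p(x)$ and $i_q(x)$ in $G$. These targets are now fixed, while the adjacencies of $H$ between $C_p$ and $C_q$, for $pq\in E(\overline W)$, are still independent fair bits. A hit $x$ yields the solution $\{(i_p(x),x_p):1\le p\le k\}$. By Proposition 2, there is no hit with probability at most $\exp(-MDL^3/256)$.

For given $k,M,D$, there are at most $2^{LkM(1+D)}\le2^{4L^2MD}$ schemes. A union bound completes the proof. □

We can now prove the list version of the estimate for the optimum. For $S=\Omega$ it recovers the first-order lower bound of Chatterjee and Diaconis.

**Proposition 5** *Whp, every $h$-spread set $S\subseteq\Omega$ satisfies*
$$\omega(S)\ge2\log(|S|/h).$$
*Consequently, every set $S$ with $\omega(S)\le r$ is contained in the union of at most $hL$ lines and at most $h2^{r/2}$ further cells.*

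*Proof* The second assertion follows from the first by peeling at level $h$. For the first, note that $|S|\ge h$, and put $k=\lfloor2\log|S|-58\log L\rfloor$. Then $2\le k\le2L$ and $k\ge2\log(|S|/h)$. It suffices to find inside $S$ a scheme to which Proposition 4 applies.

**(1) Disjoint blocks.** Colour the rows and columns independently and uniformly with $\kappa=2k(\lfloor L\rfloor+1)\le5L^2$ colours. The *block* of a colour is the set of cells of $S$ whose row and column both have that colour. Its size has mean $|S|/\kappa^2$. Its variance is at most $2|S|^2/h$, which bounds the number of ordered pairs of cells of $S$ sharing a line.

By Chebyshev's inequality, the probability that some block has less than half its mean size is at most $8\kappa^5/h<1$. Fix a colouring for which this does not occur. Trim every block to exactly
$$s=\lceil|S|/(2\kappa^2)\rceil\ge|S|/(50L^4)$$
cells.

**(2) Regular degrees.** Within a block, call a line *light* if it holds at most $2\sqrt s$ cells. Fewer than $\sqrt s/2$ rows, and fewer than $\sqrt s/2$ columns, are not light. So at least $3s/4$ cells lie on a light line. At least $3s/8$ of them lie on light columns, or at least $3s/8$ on light rows.

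Suppose it is columns, and group the light columns dyadically by their number of cells. We obtain a power of two $D_0\le2\sqrt s$ such that at least
$$M=\lceil s/(6LD_0)\rceil$$
columns hold at least $D_0$ cells each. There are at most $2(\lfloor L\rfloor+1)$ possibilities for the side and for $D_0$. Hence some $k$ blocks agree on both.

**(3) The scheme.** These $k$ blocks contain a $(k,M,D)$-scheme with $D=\lceil D_0/L^{11}\rceil$. Since $\sqrt s\ge L^{13}/8$,
$$DL^9\le\frac{2\sqrt s}{L^2}+L^9\le\frac{\sqrt s}{12L}\le M,\qquad MD\ge\frac{s}{6L^{12}}\ge\frac{|S|}{L^{17}}.$$
Thus $k\le2\log(MD)-24\log L$, as required. □

### 4.3 The Dual Bound at the Root

**Proposition 6** *Whp the following holds for all $r\ge1$ and all nodes $\nu=(T,Z)$ with $T$ a solution. If $X$ is a set of free cells with at most $a$ cells on each line, then*
$$\beta_r(\nu)\ge\frac{|X|}{hLa+h2^{r/2}}.$$

*Proof* Let $w$ be the denominator and put $y=\mathbf 1_T+\mathbf 1_X/w$. Take an inequality $\pi y\le\pi_0$ of order at most $r$ that is valid at $\nu$. By Proposition 5, at most $w$ cells of $X$ have a positive coefficient.

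The node contains $T$, and it contains $T\cup\{v\}$ for every $v\in X$. Hence $\pi_0-\pi(T)\ge\max\{0,\pi_v\}$ for these $v$. Summing gives $\pi y\le\pi_0$, so $y\in Q_r(\nu)$. □

**Proposition 7** *Whp, for all $1\le r\le2L$, the number $z=\min\{m,\,mn2^{-r/2}\}$ satisfies*
$$\frac{z}{2L^{31}}\le\beta_r(\emptyset,\emptyset)\le8Lz.$$

*Proof* The lower bound is Proposition 6 with $X=\Omega$ and $a=n$. If $r\le2\log n$, then $z=m$ and the upper bound follows from (1).

Otherwise, split the rows into at most $4z$ fixed groups of at most $\lfloor2^{r/2}/n\rfloor$ rows each. A group $S$ has at most $2^{r/2}$ cells. So the expected number of solutions of size $r+1$ in $S$ is at most $1/(r+1)!$. Since $r>2\log n$, a union bound over $r$ and the groups shows that whp all the cuts $y(S)\le r$ are valid. Their sum gives $y(\Omega)\le4rz\le8Lz$. □

## 5 Size of the Enumeration Tree

Section 5.1 determines the size of the smallest $r$-tree. Sections 5.2 and 5.3 extend the lower bound to Chvátal–Gomory cuts and to other branching schemes.

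### 5.1 Branching on Variables

We first show that fixing a typical variable at one halves any large set of free cells, including a set contained in a line.

**Proposition 8** *Whp the following holds. Let $U$ be $h$-spread. Let $Y$ be a nonempty set of cells such that no column contains more than $|Y|/h$ of them, or no row does. Then the fraction of compatible pairs in $U\times Y$ differs from $1/2$ by less than $1/L$.*

*Proof* We treat the case of columns. Put $u=\lceil L^4\rceil$. Call a sequence $(v_1,\dots,v_u,v'_1,\dots,v'_u)$ of cells *generic* if its cells lie in distinct columns and no $v_p$ shares a row with a $v'_q$.

For such a sequence and fixed $G$, the $u^2$ events "$v_p$ is compatible with $v'_q$" depend on distinct bits of $H$. The fraction of them that occur differs from $1/2$ by more than $1/(2L)$ with probability at most $2\exp(-u^2/(2L^2))$. There are at most $2^{2uL}$ sequences, so whp this happens for no generic sequence.

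Now draw the $v_p$ from $U$ and the $v'_q$ from $Y$, uniformly and independently. The sequence fails to be generic with probability at most $3u^2/h<1/(2L)$. The expected fraction of compatible pairs $(v_p,v'_q)$ equals the fraction in $U\times Y$, and the claim follows. □

The upper bound needs no clever branching rule.

**Proposition 9** *Whp, for every $1\le r\le2L$ there is an $r$-tree with at most $2^{L^2/2-r^2/8+O(L)}$ nodes.*

*Proof* At a node with free set $F$, branch on an arbitrary free cell if $\omega(F)>r$. Otherwise add the cut $y(F)\le\omega(F)$. Together with (1) and (2), it gives the bound $|T|+\omega(F)\le\mathrm{opt}$, so the node is fathomed.

Nodes with the same $T$ lie on one path, so at most $mn$ internal nodes share a given $T$. At an internal node with $|T|=t$, the solution $T$ extends to one of size $t+r+1$. The number of such $T$ is at most
$$\min\{N_t,\;2^{t+r+1}N_{t+r+1}\}.$$
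One of $t$ and $t+r+1$ is at distance at least $r/2$ from $L$. Now apply Proposition 1 and sum over $t\le2L+2$. □

The lower bound follows chains of 0-children, as in the classical arguments for tree-like search cited in Section 1. The additional task is to keep the free cells from concentrating on a few lines, where (1) would fathom the node.

**Proposition 10** *Whp, for every $r\ge1$ and $1\le B\le\sqrt m$, every branching tree whose leaves all satisfy $\beta_r\le B$ has at least*
$$2^{L^2/2-r^2/8-O(L\log(BL))}$$
*leaves. In particular, every $r$-tree has at least $2^{L^2/2-r^2/8-O(L\log L)}$ leaves.*

*Proof* The last sentence is the case $B=2L+3$, by Proposition 1. Put
$$t^*=\lfloor L-r/2-\log(Bh^3)\rfloor,\qquad s_t=mn\Big(\frac12-\frac3L\Big)^t,\qquad a_t=\max\Big\{h,\;n\Big(\frac12+\frac1L\Big)^t\Big\}.$$
If $t^*\le0$, the claimed bound is trivial. For $0\le t\le t^*$ we have $s_t\ge e^{-7}2^{L-t}$ and $a_t\le\max\{h,e^2n2^{-t}\}$. Using also $m\ge Bn^{c/2}$, we get
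$$s_t\ge BhL^3\max\{a_t,\,2^{r/2}\}.\tag{3}$$

Call a node *$t$-rich* if its $T$ is a solution and it has a set $X$ of at least $s_t$ free cells with at most $a_t$ on each line. The root is $0$-rich. We claim that, for $t<t^*$, a $t$-rich node has at least $s_t/(2L)$ descendants that are $(t+1)$-rich and whose subtrees are disjoint. Write $s=|X|$ and $a=a_t$.

**(1) Many cells of $X$ are branched on.** Follow the chain of 0-children from the node. While at least half of $X$ remains free, Proposition 6 and (3) give $\beta_r\ge BL^2/4>B$. So the chain has not reached a leaf.

Let $U$ consist of the first $\lceil s/L\rceil$ cells of $X$ branched on along the chain, and put $Y=X\setminus U$. For $v\in U$, let $Y(v)$ be the set of cells of $Y$ compatible with $v$. All of $Y(v)$ is free at the 1-child created by branching on $v$. The subtrees of these 1-children are disjoint.

**(2) Most sets $Y(v)$ are large.** The set $Y$ is $h$-spread, and so is every subset of $U$ with at least $ha$ cells. By Proposition 8, fewer than $ha$ cells $v\in U$ have $|Y(v)|\le(1/2-1/L)|Y|$.

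**(3) The lines shrink too.** Obtain $X_v$ from $Y(v)$ by deleting every line on which $Y(v)$ has more than $a_{t+1}$ cells. If a line $\ell$ is deleted for $v$, then
$$|Y\cap\ell|>h\quad\text{and}\quad|Y(v)\cap\ell|>(1/2+1/L)\,|Y\cap\ell|.$$
By Proposition 8 applied to $Y\cap\ell$, each line is deleted for fewer than $ha$ cells $v$. Therefore
$$\sum_{v\in U}|Y(v)\setminus X_v|\le ha\sum_\ell|Y\cap\ell|\le2has.$$
So at most $2haL$ cells $v$ have $|Y(v)\setminus X_v|>s/L$.

By (3), the exceptions in steps (2) and (3) number at most $3haL\le|U|/2$. Every other $v\in U$ satisfies
$$|X_v|\ge(1/2-1/L)|Y|-s/L\ge(1/2-3/L)s\ge s_{t+1},$$
so its 1-child is $(t+1)$-rich. This proves the claim.

The tree therefore has at least $\prod_{t<t^*}s_t/(2L)$ leaves. The logarithm of this product is at least
$$\frac{L^2}2-\frac{(L-t^*)^2}2-O(L\log L)=\frac{L^2}2-\frac{r^2}8-O(L\log(BL)).\qquad\square$$

### 5.2 Chvátal–Gomory Cuts

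Rounding can create inequalities of large order, so it is not covered by the definition of $Q_r$. The parameter $B$ in Proposition 10 lets us include it. Both arguments below are of the kind used by Chvátal et al (1989).

**Proposition 11** *Let $t=t(n)=o(L^2)$, and allow nodes to be fathomed by optimizing over $Q_r(\nu)^{(t)}$. Whp, for all $1\le r\le2L$, every branching tree with all leaves fathomed still has at least $2^{L^2/2-r^2/8-o(L^2)}$ leaves. On the other hand, whp $O(L^2)$ rounds applied to the linear relaxation of (1)–(2) fathom the root.*

*Proof* Put $r'=r+\lceil\sqrt t\,\rceil$ and $\lambda=(r'+1)/(r'+2)$. For a node with $T$ a solution, let $Q=Q_{r'}(\nu)-\mathbf 1_T$. We show by induction that $\lambda^jQ\subseteq Q^{(j)}$.

Let $\pi$ be an integer vector and $b=\max_{y\in Q^{(j)}}\pi y\ge0$. The cut $\pi y\le\lfloor b\rfloor$ is valid for the solutions inside $F$. There are two cases.

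- If $\lfloor b\rfloor\le r'$, the cut has order at most $r'$. It then holds on $Q$, which contains $\lambda^{j+1}Q$.
- Otherwise $\lfloor b\rfloor\ge\lambda b$, and the cut holds on $\lambda^{j+1}Q$ by the induction hypothesis.

Since $Q_{r'}(\nu)\subseteq Q_r(\nu)$, every leaf therefore satisfies
$$\beta_{r'}(\nu)\le\lambda^{-t}(2L+3)\le e^{\sqrt t}(2L+3)=2^{o(L)}.$$
Proposition 10, applied with $r'$, gives the first assertion.

For the second, let $k=\mathrm{opt}$. Any $k+1$ cells include an incompatible pair, so (1) and (2) imply $y(S)\le k$ whenever $|S|=k+1$. Suppose that this inequality has been derived for all sets of size $s$. Averaging and one further round derive it for all sets of size at most $s'=\lceil s(1+1/k)\rceil-1$. Since $s'-k\ge(s-k)(1+1/k)$, we reach $S=\Omega$ after $O(kL)=O(L^2)$ rounds. □

### 5.3 Other Branching Schemes

Piva and de Souza also tried multiway branching. To include every scheme that creates subproblems by fixing variables, define an *$r$-cover* to be any family of fathomed nodes that together contain all solutions. No tree structure is required.

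Throughout this subsection, $k=\lceil2\log n\rceil+1$. A *frame* is a set of $k$ lines. A solution of size $k$ *fits* a frame if its cells can be matched bijectively to the lines of the frame, each cell lying on its line.

**Proposition 12** *Whp, $N_k\ge1$, and any family of frames such that every solution of size $k$ fits one of them has at least $m^k2^{-O(L\log L)}$ members.*

*Proof* **(1) There are many solutions.** Put $d=\lceil2h\rceil$. Choose a set with $d$ cells in each column and at most $\lceil dn/m\rceil$ in each row, and permute its rows uniformly at random. The result is $h$-spread and has at least $2hn$ cells. By Proposition 5, it always contains a solution of size $k$. It contains a given one with probability at most $(d/(m-k))^k$. Hence
$$N_k\ge((m-k)/d)^k=m^k2^{-O(L\log L)}.$$

**(2) Few pairs share a frame.** Call two solutions of size $k$ *related* if they fit a common frame. Condition on a given set $K$ being a solution, and reveal the adjacencies among its vertices.

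A related solution $K'$ keeps one coordinate of each cell of $K$ and chooses the other. Suppose that $s$ of the chosen coordinates are vertices not used by $K$. At least $s(k-1)/2$ pairs of cells of $K'$ then involve such a vertex. Their compatibility conditions use disjoint bits, and each uses an unrevealed bit. So they all hold with probability at most $2^{-s(k-1)/2}\le n^{-s}$.

There are $2^k$ choices of the kept coordinates and $2^k$ choices of the positions of the new vertices. Given these, there are at most $k^{k-s}n^s$ choices of $K'$. The conditional expected number of solutions related to $K$ is thus at most $(4k)^k$. Also $\mathbb EN_k\le(mn)^k2^{-k(k-1)/2}\le m^k$. So whp there are at most $L(4km)^k$ ordered related pairs, counting the pairs $(K,K)$.

Assign each solution of size $k$ to a frame of the family that it fits. By the Cauchy–Schwarz inequality, the number of frames is at least $N_k^2/(L(4km)^k)$. □

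**Proposition 13** *Whp, for every $1\le r\le2L$, every $r$-cover has at least*
$$2^{\,2\log m\log n-r^2/8-O(L\log L)}$$
*nodes. For $m=n$, this matches Proposition 9 up to the error term. Moreover, whp there is a $1$-cover with at most $2^{2\log m\log n+O(L)}$ nodes.*

*Proof* By Proposition 12, the lower bound follows if the solutions of size $k$ in any fathomed node $(T,Z)$ fit a family of $2^{r^2/8+O(L\log L)}$ frames. We may assume that the node contains such a solution.

Peel its free set at level $h^2$. This deletes at most $h^2L$ lines and leaves a set $X$ with at most $|X|/h^2$ cells on each line. If $|X|\ge h^22^{r/2}$, Proposition 6 gives $\beta_r\ge h/(L+1)>2L+3$, which is impossible. So $|X|\le2^x$, where $x=r/2+60\log L$.

For a solution $K$ of size $k$ in the node, run the following variant of the procedure of Kleitman and Winston (1982). Start with $X'=X$, break ties by a fixed rule, and repeat until $X'$ is empty.

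- If some line holds more than $|X'|/h$ cells of $X'$, record that line and delete its cells from $X'$.
- Otherwise $X'$ is $h$-spread. By Proposition 8, some $v\in X'$ is compatible with at most $\gamma|X'|$ cells of $X'$, where $\gamma=1/2+1/L$. If $v\notin K$, delete $v$. If $v\in K$, *accept* $v$ and keep in $X'$ only the cells compatible with $v$.

At most $hL$ lines are recorded. Every cell of $K\cap X$ is accepted or lies on a recorded line.

The sequence of accepted cells determines the whole run. After $t$ acceptances, the next accepted cell lies in a known set of size at most $2^x\gamma^t$. The number of possible runs is therefore at most
$$(k+1)\prod_{t\ge0}\max\{1,2^x\gamma^t\}\le(k+1)\,2^{\,x+x^2/(2\log(1/\gamma))}=2^{r^2/8+O(L\log L)}.$$

For a given run, take the peeled lines, the recorded lines, and the rows of the accepted cells and of $T$. These are at most $2h^2L$ lines, and they cover $K$. Since $K$ has at most one cell on each line, it fits one of at most $(2h^2L)^k=2^{O(L\log L)}$ frames. This proves the lower bound. When $m=n$, we have $2\log m\log n=L^2/2$.

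For the last assertion, take one node for each set of $k$ rows, fixing at zero all cells outside those rows. These nodes number at most $m^k$ and contain every solution of size at most $k$. They are fathomed by (1), because $k\le\mathrm{opt}$. Add the node $(K,\Omega\setminus K)$ for every larger solution $K$. Since $k\ge L$, Proposition 1 bounds the number of these by
$$2^{L^2/2-(k-L)^2/2+O(L)}=2^{2\log m\log n+O(L)}.\qquad\square$$

For $m\le n^{1-\varepsilon}$ and $r=o(L)$, covers can thus be smaller than branching trees by a factor $2^{\Omega(L^2)}$. The small cover above is built from a list of all large solutions, so it does not give an algorithm.

## 6 Conclusions

For two random graphs of density $1/2$ and polynomially related sizes, and with branching on variables, cuts with right-hand side at most $r$ divide the enumeration tree by $2^{r^2/8}$, up to a factor $2^{O(L\log L)}$. All the inequalities of Piva and de Souza have $r=1$. Neither exact separation of those inequalities nor new facets with right-hand side $o(\log n)$ can improve the leading exponent. This agrees with their experiments, although asymptotic results prove nothing about graphs of the sizes they tested.

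The root bound is a poor guide here. For $m=n$ and $r=\lfloor2\log n\rfloor$, it is still $n$ up to a polylogarithmic factor. Yet the tree has already shrunk from $n^{(2+o(1))\log n}$ to $n^{(3/2+o(1))\log n}$ nodes.

We have not determined the trade-off for other densities, for branching on general disjunctions, or for covers when $m\le n^{1-\varepsilon}$ and $r$ is of order $L$. We also do not know whether the cuts of Proposition 9 can be found cheaply enough to reduce the total running time.
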